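# The Worst-Case Gap of the Split Closure for Pure-Integer Corner Relaxations of Large Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Molinaro showed that the split closure of a pure-integer corner relaxation can have an arbitrarily large integrality gap. We determine the largest possible gap for feasible rational pure-integer corner relaxations whose columns generate a group of order $D$ modulo the integers, for all sufficiently large $D$. Over all numbers of rows and variables, it is exactly $D/4$ if $D$ is even, exactly $D/6$ if $D$ is an odd multiple of $3$, and $D/7+O(1)$ otherwise. For fixed $\epsilon>0$ and large $D$, we list all such relaxations with gap above $(1/8+\epsilon)D$. The example of Basu and Molinaro lies at the threshold $1/8$. The proof traces every gap that is linear in $D$ to a hole in a semigroup of rank one. As applications, we show that the limit points of $D/\mathrm{gap}$ form a discrete set beginning with $4,6,7,8$, and that one-row relaxations can retain a gap of $D/2^{O(t)}$ after $t$ rounds of split cuts.

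## 1 Introduction

A family of cutting planes can be studied by describing its members, or by measuring what is lost when no other cuts are used. For split cuts [7] on Gomory's corner relaxations [13], Basu and Molinaro [4] did both. They proved that the split closure is described by *$\alpha$-cuts*, which apply the Gomory mixed-integer (GMI) function to integer combinations of the rows and extend the $k$-cuts of [8]. They then used this description to construct pure-integer relaxations, with one row and two nonbasic variables, on which the closure is arbitrarily weak.

The weakness in their example grows with the common denominator $D$ of the data: their analysis gives a gap of at least $D/24$. This leaves three questions. How large can the gap be, and do more rows or variables make it worse? Which relaxations are the bad ones? Finally, the example is solved by a second round of cuts, as is every problem in the plane [3]. Can a gap linear in $D$ survive many rounds? This paper addresses all three for large $D$.

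Section 1.1 sets up the notation, and Section 1.2 states the results.

### 1.1 Preliminaries

#### 1.1.1 Corner Relaxations

Let $f\in\mathbb Q^n\setminus\mathbb Z^n$ and let $Q\subseteq\mathbb Q^n$ be finite. Throughout, a *relaxation* is a feasible system
$$x=f+\sum_{q\in Q}q\,y_q,\qquad x\in\mathbb Z^n,\quad y\in\mathbb Z^Q_+ .$$
We read $f$ and the *columns* $q$ modulo $\mathbb Z^n$. We merge equal columns and discard zero columns, which changes none of the gaps defined below.

The columns generate a finite subgroup $G$ of $\mathbb R^n/\mathbb Z^n$. We call $D=|G|$ the *order* of the relaxation. With $b=-f$, the constraint becomes $\sum_q y_q\,q=b$ in $G$. For one row, $D$ is the least common denominator of the columns. If the relaxation comes from a basis $B$ of an integer matrix, then $D$ divides $\det B$.

#### 1.1.2 Split Closures and Gaps

Write $SC^t(P)$ for the $t$-th split closure of a rational polyhedron $P$. Let $S^t$ be the $t$-th split closure of the linear relaxation, projected onto $y$. For an objective $c$, let $IP(c)$ be the minimum of $c\cdot y$ over the integer solutions, and let $z_t(c)$ be its minimum over $S^t$. Following [2, 4, 12], we measure strength by
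$$\mathrm{gap}_t=\sup_{c>0}\frac{IP(c)}{z_t(c)} .$$
We omit the subscript when $t=1$. Section 5.2 uses the following standard properties.

**Fact 1.**

1. An affine map with integer coefficients that sends $P$ into $P'$ sends $SC^t(P)$ into $SC^t(P')$, since disjunctions pull back.
2. If $F$ is a face of $P$, then $SC^t(P)\cap F=SC^t(F)$; see [9].
3. If $P$ has no integer point, then $SC^t(P)=\emptyset$ for some $t$ [16].

#### 1.1.3 $\alpha$-cuts as Characters

A *character* of an abelian group $A$ is a homomorphism $\chi:A\to\mathbb R/\mathbb Z$. Characters of a subgroup extend to $A$. If $\beta$ lies outside a subgroup, some character vanishes on that subgroup but not at $\beta$.

For $x\in\mathbb R/\mathbb Z$, let $[x]$ be its representative in $[0,1)$ and let $\|x\|$ be its distance to $0$. Given $\beta\in A$ and a character with $\theta=[\chi(\beta)]\ne0$, put
$$\pi_\chi(g)=\min\left\{\frac{[\chi(g)]}{\theta},\ \frac{1-[\chi(g)]}{1-\theta}\right\}.$$
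This is the usual GMI function. (Its displayed formula in the arXiv version of [4] has a maximum where the minimum is intended.) It is subadditive in $g$ and continuous in the pair $(\chi(g),\chi(\beta))$. Moreover, $\pi_{-\chi}=\pi_\chi$ and
$$\|\chi(g)\|\le\pi_\chi(g)\le\min\left\{1,\ \frac{\|\chi(g)\|}{\|\chi(\beta)\|}\right\}.\tag{1}$$
For a finite set $U\subseteq A$, define
$$S(U,\beta)=\Big\{y\in\mathbb R^U_+:\ \sum_{u\in U}\pi_\chi(u)\,y_u\ge1\ \text{ for all $\chi$ with }\chi(\beta)\neq0\Big\}.$$
The characters of $G$ are the maps $q\mapsto\alpha q$ with $\alpha\in\mathbb Z^n$. So the description in [4] reads as follows.

**Fact 2** ([4, Theorem 1]). $S^1=S(Q,b)$.

### 1.2 Statement of Results

The extreme cases are the following one-row relaxations of order $D$:
$$
\begin{aligned}
x&=\tfrac12+\tfrac1D\,y_1+\left(\tfrac12+\tfrac1D\right)y_2 &&(2\mid D),\\
x&=\tfrac13+\tfrac1D\,y_1+\left(\tfrac13+\tfrac1D\right)y_2+\left(\tfrac23+\tfrac1D\right)y_3 &&(3\mid D),\\
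x&=\tfrac{D-1}D+\tfrac2D\,y_1+\tfrac3D\,y_2 .
\end{aligned}\tag{2}
$$
Let $\zeta_D$ be the minimum of $2y_1+3y_2$ over the split closure of the third one, and put $\gamma_D=(D+1)/\zeta_D$. We show below that $(D+1)/7\le\gamma_D\le D/7+O(1)$.

**Theorem 1.** *For every $0<\epsilon<1/56$ there is $D_0$ with the following property. A relaxation of order $D\ge D_0$ has gap greater than $(1/8+\epsilon)D$ if and only if one of these conditions holds modulo $\mathbb Z^n$:*

*(a) $f$ has order $2$, and there are columns $q,\ q+f$ that generate $G$;*

*(b) $f$ has order $3$, and there are columns $q,\ q+f,\ q+2f$ that generate $G$;*

*(c) $f$ has order $D$, and $-2f$ and $-3f$ are columns.*

*In these cases the gap is exactly $D/4$, $D/6$ and $\gamma_D$, respectively.*

Condition (a) forces $2\mid D$, and (b) forces $3\mid D$. The examples (2) therefore settle the worst case.

**Corollary 1.** *For all sufficiently large $D$, the largest gap of a relaxation of order $D$ is $D/4$ if $D$ is even, $D/6$ if $D$ is an odd multiple of $3$, and $\gamma_D$ otherwise. It is attained with one row and at most three columns.*

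Our proof does not give an explicit $D_0$. It does show that every gap linear in $D$ has the same origin, and we give two applications of this.

**Theorem 2.** *Let $\Lambda$ be the set of finite limits of $D/\mathrm{gap}$ along sequences of relaxations with $D\to\infty$. Every bounded interval contains only finitely many points of $\Lambda$, and the four smallest are $4,6,7,8$. The value $8$ is attained by the example of [4].*

Further rounds improve the constant, but no fixed number of rounds changes the order of growth.

**Theorem 3.**

1. *There is an absolute constant $\kappa_0$ such that, for all $t\ge1$ and $D\ge2^{\kappa_0 t}$, some one-row relaxation of order $D$ with at most $\kappa_0t$ columns has $\mathrm{gap}_t\ge D/2^{\kappa_0 t}$.*
2. *For every $K\geq 1$ there is $t$ such that all relaxations of sufficiently large order $D$ have $\mathrm{gap}_t\le D/K$.*

**Comparison with earlier work.** The closest result is Theorem 3 of [4], whose example is an instance of the construction in Section 2. Worst-case comparisons for corner relaxations with continuous nonbasic variables appear in [1, 2]. Dash and Günlük [11] compare GMI cuts with other group cuts computationally. Bhardwaj and Narayanan [5] recently proved that the pure-integer split rank is polynomial in the input length. The first part of Theorem 3 transfers a rank lower bound of Dash and Dubey [10] to one-row corner relaxations.

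Theorem 2 has an analogue in additive number theory. Proving a conjecture of Dukes and Herke, and using work of Klopsch and Lev [15], Hegarty [14] showed that an additive basis of $\mathbb Z_D$ of order linear in $D$ has order close to $D/l$ for an integer $l$. The pigeonhole step in our Lemma 7 resembles his treatment of three-element bases. Those papers involve neither costs nor cutting planes.

## 2 Holes and Their Wrappings

We begin with two properties of the sets $S(U,\beta)$.

**Lemma 1.** *Let $y\in S(U,\beta)$.*

1. *The support of $y$ generates a subgroup containing $\beta$.*
2. *If $y$ minimizes an objective $c>0$ over $S(U,\beta)$, then $c_u\le c\cdot y$ for every $u$ in its support.*

*Proof.* If the first claim failed, a character vanishing on the support but not at $\beta$ would give the inequality $0\ge1$.

For the second, let $z=c\cdot y$, and let $\lambda$ be the total mass of $y$ on the elements with $c_u>z$. Suppose $\lambda>0$. These elements contribute more than $\lambda z$ to the cost, so $\lambda<1$. Set their entries to zero and divide the remaining entries by $1-\lambda$. Since $\pi_\chi\le1$, the new point is feasible, and it costs less than $z$. ∎

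In a finite abelian group of order $D$, every element is a sum of fewer than $D$ terms from any given generating set. Hence Lemma 1 already gives $\mathrm{gap}\le D-1$.

**Holes.** Let $A$ be an abelian group with a surjective homomorphism $\ell:A\to\mathbb Z$, called the *level*, whose kernel $H$ is finite. Then $A\cong\mathbb Z\times H$. A *hole* is a triple $T=(A,U,\beta)$ such that:

- $U$ is a finite set of nonzero generators of $A$, called columns, all of nonnegative level;
- $\beta\in A$ has nonnegative level and is not a nonnegative integer combination of $U$.

The *size* of $g\in A$ is $s(g)=|H|\,\ell(g)$. If $\ell(g)>0$, this is the order of $A/\langle g\rangle$. The *weight* of $T$ is
$$\mathrm{wt}(T)=\inf\{s\cdot y:\ y\in S(U,\beta)\},\qquad\text{where } s\cdot y=\sum_{u\in U}s(u)\,y_u .$$

**Wrappings.** Choose $\omega\in A$ whose level $N$ exceeds the levels of $\beta$ and of all columns. The images of $U$ and $\beta$ in $G=A/\langle\omega\rangle$ define a relaxation of order $D=s(\omega)$. We call it a *wrapping* of $T$.

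The characters of $G$ are the characters of $A$ that vanish on $\omega$. They approximate all characters of $A$: for any $\chi$,
$$\chi-\delta\ell\ \text{ vanishes on }\omega,\qquad\text{where } \delta=[\chi(\omega)]/N\in[0,1/N).\tag{3}$$

**Lemma 2.** *Consider a wrapping of $T$ of order $D$, and let $z(s)$ be its split closure bound for the objective $s$.*

1. *We have $z(s)\le\mathrm{wt}(T)$. The wrapping has gap at least $(D+s(\beta))/z(s)$, and so does every relaxation obtained from it by adding columns.*
2. *Let $c=\rho s+e$ with $\rho\ge0$ and $e\ge0$, where $e_v=0$ for some column $v$ of positive level. Let $U'\subseteq U$ generate $A$. If $D$ is large in terms of $T$, then*
$$IP(c)\le\rho\,(D+s(\beta))+s(v)\max_{u\in U'}e_u .$$

*Proof.* Every character of $G$ is a character of $A$, so $z(s)\le\mathrm{wt}(T)$. An integer solution satisfies $\sum y_uu=\beta+i\omega$ in $A$ for some integer $i$. Here $i\ge0$ because levels are nonnegative, and $i\ne0$ because $T$ is a hole. Hence $s\cdot y\ge D+s(\beta)$. Now use the objective $s+\eta\mathbf 1$ on $U$, give any added columns a prohibitive cost, and let $\eta\downarrow0$.

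For the second claim, $A/\langle v\rangle$ has order $s(v)$. So $\beta+\omega$ equals a sum of fewer than $s(v)$ columns from $U'$ plus an integer multiple of $v$. For large $D$, comparing levels shows that this multiple is nonnegative. The resulting solution has at most the stated cost. ∎

Thus a hole of weight $W$ produces gaps of at least $D/W$. We next find the lightest holes.

## 3 Holes of Small Weight

A *mixture* is a probability distribution on the characters with $\chi(\beta)\neq0$. Write $\bar\pi$ for the corresponding average of $\pi_\chi$. This function is subadditive and at most $1$, and $\sum\bar\pi(u)y_u\ge1$ holds on $S(U,\beta)$. Therefore
$$\bar\pi(u)\le s(u)/W\ \text{ for all }u\in U\quad\Longrightarrow\quad \mathrm{wt}(T)\ge W.\tag{4}$$
By subadditivity, it suffices to check (4) on any set of elements of which all columns are sums.

### 3.1 Three Special Holes

We call a hole *special* in the following cases, which correspond to those of Theorem 1:

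(a) $|H|=2$, $\beta\in H$, and both elements of level one are columns;

(b) $|H|=3$, $\beta\in H$, and all three elements of level one are columns;

(c) $A=\mathbb Z$, $\beta=1$, and $2$ and $3$ are columns.

A special hole has no column of level zero, since such a column would generate $H\ni\beta$ in (a) and (b), and $H=0$ in (c).

**Lemma 3.** *Special holes of types (a), (b), (c) have weights $4,6,7$. Their wrappings of large order $D$ have $z(s)=4$, $6$, $\zeta_D$, respectively. Moreover, $7-O(1/D)\le\zeta_D\le7$.*

*Proof.* Any further column is a sum of the listed ones. Replacing it by its summands preserves $s\cdot y$ and, by subadditivity, feasibility. So we may assume that there are no further columns.

In (a) and (b), let $p=|H|$ and write the columns as $u_i=u_0+i\beta$ for $0\le i<p$. Whenever $\chi(\beta)\ne0$, we claim that
$$\sum_i\pi_\chi(u_i)=p/2.\tag{5}$$
Indeed, both breakpoints of the GMI function are multiples of $1/p$. As a function of $\chi(u_0)$, the sum is therefore linear on $[0,1/p]$, and it has period $1/p$. It is thus constant, and its mean is $p/2$. By (5), $y=\frac2p\mathbf 1$ lies in $S(U,\beta)$, so $z(s)\le\mathrm{wt}(T)\le2p$.

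For the reverse bound, take the $p$ characters with $\chi(\beta)=1/p$ that vanish on one of the $u_i$. Their coefficient vectors are the cyclic shifts of $(0,1)$ if $p=2$, and of $(0,1,\frac12)$ if $p=3$. These vectors form a full-dimensional simplex in the hyperplane (5), with centroid $\frac12\mathbf 1$. Perturbing the characters as in (3) moves the vertices by $O(1/N)$ within the same hyperplane. For large $D$, the perturbed simplex still contains $\frac12\mathbf 1$. Hence $\sum y_{u_i}\ge2$ is valid for the split closure of the wrapping, and $z(s)\ge2p$.

In (c), we check that $(y_2,y_3)=(2,1)$ lies in $S(U,\beta)$. By symmetry assume $\theta=[\chi(1)]\le\frac12$, so that $\pi_\chi(2)=\frac{1-2\theta}{1-\theta}$. For $\theta\le\frac13$ this is at least $\frac12$. For $\frac13\le\theta\le\frac12$ we have $\pi_\chi(3)=\frac{3\theta-1}{\theta}$, and
$$2\pi_\chi(2)+\pi_\chi(3)-1=\frac{(1-2\theta)(3\theta-1)}{\theta(1-\theta)}\ge0 .$$
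So $\zeta_D=z(s)\le\mathrm{wt}(T)\le7$.

Conversely, $\theta=\frac12$ and $\theta=\frac13$ give the coefficient vectors $(0,1)$ and $(\frac12,0)$. Adding these cuts with multipliers $3$ and $4$ gives $2y_2+3y_3\ge7$. The perturbation (3) changes the coefficients by $O(1/D)$, so $\zeta_D\ge7-O(1/D)$. ∎

### 3.2 Two Sources of Mixtures

**Lemma 4.** *Suppose that $u,v\in A$ have positive level, and that every column, but not $\beta$, is a nonnegative integer combination of $u$ and $v$. Let $r$ and $r'$ be the least positive integers with $\beta\in ru+\mathbb Zv$ and $\beta\in r'v+\mathbb Zu$. Then*
$$\mathrm{wt}(T)\ge r\,s(u)+r's(v)\ge2\max\{s(u),s(v)\}.$$

*Proof.* The group $A/\langle v\rangle$ is cyclic of order $s(v)$ and is generated by $u$. Since $\beta\notin\langle v\rangle$, we have $r<s(v)$. The character with $\chi(v)=0$ and $\chi(u)=1/s(v)$ gives $\pi_\chi(u)=1/r$ and $\pi_\chi(v)=0$. Symmetrically, another character gives the values $0$ and $1/r'$. Mix them with probabilities proportional to $r\,s(u)$ and $r's(v)$, and apply (4).

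For the second inequality, write $\beta=ru-iv$. Then $i\ge1$, so $r\,s(u)\ge s(v)$. Trivially $r's(v)\ge s(v)$. The same argument applies with $u$ and $v$ exchanged. ∎

**Lemma 5.**

1. *If $\ell(\beta)=0$, some mixture has $\bar\pi(g)=\frac12$ for all $g$ of positive level.*
2. *If $\ell(\beta)>0$, some mixture has the following properties, where $r$ denotes the order of $g$ in $A/\langle\beta\rangle$: $\bar\pi(g)=\frac12$ if $r$ is even, $\bar\pi(g)\le\frac59$ if $r\ge3$ is odd, and $\bar\pi(2\beta)=0$.*

*Proof.* In the first case, fix $\chi_0$ with $\chi_0(\beta)\ne0$ and take $\chi=\chi_0+\delta\ell$, with $\delta$ uniform in $[0,1)$. Then $\chi(\beta)$ is constant and $\chi(g)$ is uniform.

In the second case, choose $\chi$ uniformly among the finitely many characters with $\chi(\beta)=\frac12$. Then $\pi_\chi(g)=2\|\chi(g)\|$, and $\chi(g)$ is uniform on a coset $x+\frac1r\mathbb Z$. The Fourier series of $2\|x\|-\frac12$ has only odd frequencies $k$, with coefficients proportional to $1/k^2$. Averaging over the coset keeps the frequencies divisible by $r$. The average is therefore $\frac12$ for even $r$, and $\frac12+(2\|rx\|-\frac12)/r^2$ for odd $r$. For $r\ge3$ the latter is at most $\frac59$. ∎

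### 3.3 The Classification

**Lemma 6.** *Every hole that is not special has weight at least $8$. In particular, every hole has weight at least $4$.*

*Proof.* Assume first that all columns have positive level. Let $u$ be a column of least size $M$. Then $M\ge2$, since otherwise $A=\mathbb Z$ and $u=1$, and $\beta$ would be a multiple of $u$. When applying (4) with $W=8$, we only need to check columns of size at most $7$.

Three situations with $A=\mathbb Z$ are handled by the table below. In each row, every column is assumed to be a sum of the listed generators. We mix the characters $\ell/3$ and $\ell/5$, and the last entry verifies (4).

| $\beta$ | generators | $\pi_{\ell/3}$ | $\pi_{\ell/5}$ | probabilities | $8\bar\pi$ |
|---|---|---|---|---|---|
| $1$ | $(3,4,5)$ | $(0,1,\frac12)$ | $(\frac12,\frac14,0)$ | $\frac14,\frac34$ | $(3,\frac72,1)$ |
| $2$ | $(3,4,5)$ | $(0,\frac12,1)$ | $(\frac23,\frac13,0)$ | $\frac12,\frac12$ | $(\frac83,\frac{10}3,4)$ |
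| $4$ | $(3,5,7)$ | $(0,\frac12,1)$ | $(\frac34,0,\frac12)$ | $\frac12,\frac12$ | $(3,2,6)$ |

The first two rows apply whenever all columns are at least $3$. The third applies whenever this holds and $\beta=4$, since $4$ is then not a column.

*Case $M=2$.* Let $v$ be a column of least level outside $\langle u\rangle$. Since $\langle u\rangle$ has index two, every column is a nonnegative integer combination of $u$ and $v$. If $s(v)\ge4$, Lemma 4 gives weight at least $8$. If $s(v)=2$, then $|H|=2$ and $u,v$ generate every element of positive level, so $T$ is special of type (a). If $s(v)=3$, then $A=\mathbb Z$ and $T$ is special of type (c).

*Case $M=3$ and $H=0$.* Here $u=3$, and $\beta$ is not a multiple of $3$. The table covers $\beta\le4$. For $\beta\ge5$, use the character $\ell/3$. A column congruent to $\beta$ modulo $3$ is at least $\beta+3\ge8$. Every other column not divisible by $3$ is at least $4$ and has coefficient $\frac12$.

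*Case $M=3$ and $|H|=3$.* Any two elements of level one generate, by addition, all elements of level at least two.

If $\ell(\beta)\ge2$, then $u$ is the only column of level one. Use a nontrivial character of $A/\langle u\rangle$. Columns in $\beta+\langle u\rangle$ have level greater than $\ell(\beta)$, hence size at least $9$. The other columns outside $\langle u\rangle$ have size at least $6$ and coefficient $\frac12$.

If $\ell(\beta)\le1$ and $T$ is not special, then Lemma 4 applies to two elements $u,v$ of level one. It gives weight at least $3(r+r')$. If $r=r'=1$, then $\beta=u-v=v-u$, which is impossible in a group $H$ of order three. So the weight is at least $9$.

*Case $M\ge4$.* If $s(\beta)=0$, use Lemma 5(1). If $s(\beta)\in\{1,2\}$ and $H=0$, use the table. If $s(\beta)=|H|=2$, use the character $\ell/3$, which has coefficient $\frac12$ on level two and $0$ on level three.

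Now let $s(\beta)\ge3$. The only multiple of $\beta$ that can be a column of size at most $7$ is $2\beta$. So the mixture of Lemma 5(2) has $\bar\pi\le\frac59$ on all columns of size at most $7$. This suffices except for columns of size $4$. Let $B$ be the subgroup generated by those columns.

- If $\beta\notin B$, mix in, with probability $\frac1{10}$, a character that vanishes on $B$ but not at $\beta$. The coefficients become at most $\frac12$ for size $4$, and at most $\frac35\le\frac58$ for sizes $5,6,7$.
- If $\beta\in B$, let $g$ be a column of size $4$. Then $|H|$ divides $4$, and $\beta=ig+h$ with $i\ge1$ and $h\in H$. Since $T$ is a hole, $h\neq0$. An equation $rg=j\beta$ forces $r=ji$ and $jh=0$, so $j$ and $r$ are even. Hence $\bar\pi(g)=\frac12$ already.

This proves the lemma when all columns have positive level.

Finally, suppose the columns of level zero generate a subgroup $H_0\ne0$. All elements of $H_0$ are sums of columns. Factoring out $H_0$ therefore gives a hole $T'$ whose columns have positive level. Characters of $A/H_0$ are characters of $A$, and sizes are divided by $|H_0|$. So $\mathrm{wt}(T)\ge|H_0|\,\mathrm{wt}(T')\ge8$. ∎

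## 4 Characterization of Relaxations with Large Gap

### 4.1 Large Gaps Come from Holes

The next lemma is a converse to Lemma 2. Its hypothesis on the costs will be supplied by Lemma 1.

**Lemma 7.** *For every integer $K\ge1$ there are a finite list $\mathcal H_K$ of holes and a constant $\kappa$ with the following property. Suppose a relaxation of sufficiently large order $D$ has an objective with*
$$0<c_g\le1\ \text{ for all columns } g,\qquad z(c)\le1,\qquad IP(c)\ge D/K .$$
*Then it is a wrapping of a hole in $\mathcal H_K$, and $\ell(g)\le\kappa\,c_g$ for every column $g$.*

*Proof.* **Step 1: one column carries almost all of the cost.** Let $p$ be the lexicographically largest optimal integer solution. Distinct integer vectors $0\le r,r'\le p$ have distinct sums in $G$. Otherwise $p\pm(r-r')$ would both be optimal, and one of them would be lexicographically larger than $p$. This is Gomory's irreducibility argument [13], and it gives
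$$\prod_g(1+p_g)\le D .$$

The total $|p|=\sum p_g$ is at least $D/K$. If every entry were at most $|p|/3$, we could split the entries into two parts, each with sum at least $D/(3K)$. For $D\ge9K^2$ this contradicts the product bound. So some column $u$ has $p_u>D/(3K)$, and the product bound shows that the other entries sum to less than $3K$. Consequently
$$c_up_u\ge D/K-3K\ge D/(2K).$$

Let $M$ be the order of $u$, and let $m=D/M$ be the index of $\langle u\rangle$. Since $p_u<M\le D$ and $c_u\le1$, we obtain
$$p_u\ge D/(2K),\qquad c_u>1/(2K),\qquad m<2K .$$
By the optimality of $p$,
$$\text{for }0\le i\le p_u,\text{ every expression of $iu$ as a sum of columns costs at least }i\,c_u.\tag{6}$$

**Step 2: every column is commensurable with $u$.** Let $g$ be a column. Then $mg\in\langle u\rangle$. By Dirichlet's theorem, there are $1\le j\le4K$ and $e\in\mathbb Z$ such that, with $k=jm\le8K^2$,
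$$kg=eu,\qquad |e|\le M/(4K)\le p_u/2 .$$

If $e\ge0$, then (6) gives $e\,c_u\le k\,c_g$, so $e\le2Kk\,c_g$.

If $e<0$, let $i\ge1$ be least with $M-i|e|\le p_u$. Then $M-i|e|\ge p_u/2$ and $i\le D/|e|$. Since $ikg=(M-i|e|)u$, property (6) gives
$$c_up_u/2\le ik\,c_g\le Dk\,c_g/|e|,$$
so $|e|\le4Kk\,c_g$.

Put $L=(8K^2)!$ and $\kappa=4KL$. Multiplying by $L/k$, we obtain integers $e_g$ with
$$Lg=e_gu,\qquad |e_g|\le\kappa\,c_g .$$
For $g=u$ we choose $e_u=L$, which satisfies the same bound.

**Step 3: unwrapping.** Let $A\subseteq\mathbb Z\times G$ be generated by the pairs $(e_g,g)$, which we identify with the columns. Let $\ell$ be the first coordinate divided by the greatest common divisor of the $e_g$. Then $|\ell(g)|\le\kappa c_g\le\kappa$ for each column.

Every $(0,x)\in A$ satisfies $Lx=0$, and each coset of $\langle u\rangle$ contains at most $L$ such elements $x$. So $H=\ker\ell$ has order at most $2KL$.

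The projection $A\to G$ is onto. Its kernel is a nonzero subgroup of $\mathbb Z\times\{0\}$, so it is generated by an element $\omega$ of level $N>0$. Thus $D=N|H|$, and $N$ is large.

**Step 4: the right-hand side is a hole.** Choose a preimage $\beta$ of $b$ with $|\ell(\beta)|\le N/2$. The character $\chi=\ell/N$ vanishes on $\omega$. If $\ell(\beta)\ne0$, then (1) gives $\pi_\chi(g)\le\kappa c_g/|\ell(\beta)|$ for all columns, so $z(c)\ge|\ell(\beta)|/\kappa$. Hence $|\ell(\beta)|\le\kappa$. Up to isomorphism, there are now only finitely many possibilities for $A$, its columns and $\beta$.

If $\beta$ were a sum of columns in $A$, then $IP(c)$ would be bounded in terms of $K$. For large $D$ this is false.

Suppose a column $g'$ had negative level. For every column $g$ of positive level, we would have $|H|\big(\ell(g)g'+|\ell(g')|g\big)=0$. Columns of level zero have finite order. So the sums of columns would form a group, and this group would contain $\beta$. Hence all columns have nonnegative level.

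Finally, suppose $\ell(\beta)<0$. Then $[\chi(\beta)]\ge\frac12$, so $\pi_\chi(g)\le2\ell(g)/N\le2\kappa c_g/N$. This gives $z(c)\ge N/(2\kappa)>1$, a contradiction. Therefore we have a hole, and the relaxation is one of its wrappings. ∎

### 4.2 Passing to the Limit

**Lemma 8.** *Fix an integer $K\ge1$. Consider a sequence of relaxations with $D\to\infty$, together with objectives $c>0$ such that $z(c)=1$ and $IP(c)\ge D/K$. For each of them, let $y$ be an optimal point of the split closure. Along a subsequence, the following hold for a fixed hole $T=(A,U,\beta)\in\mathcal H_K$ and a fixed integer $m\le K$:*

1. *the columns in the support of $y$ form a wrapping of $T$ of order $D/m$;*
2. *the points $y$ converge to some $y^*\in S(U,\beta)$;*
3. $\displaystyle\limsup\frac{IP(c)}{D}\le\frac1{m\,(s\cdot y^*)}\le\frac1{m\,\mathrm{wt}(T)}$.

*Proof.* Delete all columns outside the support of $y$. By Lemma 1, the remaining columns cost at most $1$ and generate a subgroup containing $b$, say of index $m$. The deletion leaves $z(c)=1$ and does not decrease $IP(c)$. Since the new integer optimum is less than $D/m$, we have $m\le K$. Lemma 7 now applies, and we pass to a subsequence on which $T$ and $m$ are constant.

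The points $y$ are bounded. A column $u$ of positive level has $c_u\ge1/\kappa$, so $y_u\le\kappa$. A column $u$ of level zero has order at most $|H|$. By (1), each of its nonzero cut coefficients is at least $1/|H|$, so optimality gives $y_u\le|H|$.

We may therefore assume that $y\to y^*$. By (3) and continuity, $y^*$ satisfies the cut of every character of $A$ with $\chi(\beta)\neq0$. Thus $y^*\in S(U,\beta)$.

Let $\rho$ be the minimum of $c_u/s(u)$ over the columns of positive level, and write $c=\rho s+e$. Then $0\le e\le\mathbf 1$ and $1=c\cdot y\ge\rho\,(s\cdot y)$. Lemma 2(2), with $U'=U$, gives
$$IP(c)\le\frac{D/m+s(\beta)}{s\cdot y}+O(1).$$
This proves the last claim. ∎

### 4.3 Proof of Theorem 1

First suppose that (a), (b) or (c) holds. In cases (a) and (b), let $p$ be the order of $b$, and map $\mathbb Z\times\mathbb Z_p$ onto $G$ by $(1,0)\mapsto q$ and $(0,1)\mapsto b$. This map is injective on $\{0\}\times\mathbb Z_p$, so its kernel is generated by one element of size $D$. In case (c), map $\mathbb Z$ onto $G$ by $1\mapsto b$.

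In each case, the listed columns form a wrapping of a special hole. By Lemmas 2(1) and 3, the gap is at least $D/4$, $D/6$ or $\gamma_D$, respectively. Each of these values exceeds $(1/8+\epsilon)D$.

For large $D$ the three cases are mutually exclusive, because they prescribe different orders of $f$. It therefore remains to prove the following claim.

**Claim.** *For large $D$, if $IP(c)/z(c)>(1/8+\epsilon)D$ for some $c>0$, then one of (a), (b), (c) holds, and $IP(c)/z(c)$ is at most the corresponding value.*

Suppose there is a sequence of counterexamples with $D\to\infty$. Normalize $z(c)=1$ and apply Lemma 8 with $K=8$. Then
$$m\,\mathrm{wt}(T)\le m\,(s\cdot y^*)<8 .$$
By Lemma 6, $m=1$ and $T$ is special. So the corresponding condition (a), (b) or (c) holds.

Let $U'$ be the support of $y^*$, and let $A'$ be the subgroup it generates. By Lemma 1, $\beta\in A'$. After rescaling the level, $(A',U',\beta)$ is a hole. The size of a column $u$ in this hole is $|A'/\langle u\rangle|=s(u)/[A:A']$. Lemma 6 now gives
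$$4\le\frac{s\cdot y^*}{[A:A']}<\frac8{[A:A']},$$
so $A'=A$.

There is $\sigma>0$ such that eventually $y_u\ge\sigma$ for all $u\in U'$. Write $c=\rho s+e$ on $U$ as in Lemma 8. Let $v$ be a column with $e_v=0$, and put $e^*=\max_{u\in U'}e_u$. Lemma 2(2) and the feasibility of $y$ give
$$IP(c)\le\rho\,(D+s(\beta))+s(v)\,e^*,\qquad z(c)=c\cdot y\ge\rho\,z(s)+\sigma e^* ,$$
where $z(s)$ refers to the wrapping. Hence
$$\frac{IP(c)}{z(c)}\le\max\left\{\frac{D+s(\beta)}{z(s)},\ \frac{s(v)}\sigma\right\}.$$
The left side tends to infinity, while $s(v)/\sigma$ is bounded. So the first term is eventually the maximum. By Lemma 3, it equals $D/4$, $D/6$ or $\gamma_D$. This contradicts the choice of the sequence and proves the theorem. ∎

## 5 Applications

### 5.1 Discreteness of the Limiting Gaps

*Proof of Theorem 2.* Suppose $D/\mathrm{gap}\to\lambda<K$ for an integer $K$. Choose objectives whose ratios are within $1$ of the gaps, normalize them so that $z(c)=1$, and apply Lemma 8. This gives $\lambda\ge m\,\mathrm{wt}(T)$. On the other hand, Lemma 2(1) gives $\mathrm{gap}\ge D/(m\,\mathrm{wt}(T))$. Therefore
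$$\lambda=m\,\mathrm{wt}(T),\qquad m\le K,\quad T\in\mathcal H_K .$$
Only finitely many numbers have this form. By Lemmas 3 and 6, those below $8$ lie in $\{4,6,7\}$, and all three values occur by Theorem 1.

Now consider the example of [4], with its parameter set to $2/D$ and $D$ even:
$$x=\tfrac12+\left(\tfrac12+\tfrac1D\right)y_1+\left(\tfrac12+\tfrac2D\right)y_2 .$$
It is a wrapping of the hole in $\mathbb Z\times\mathbb Z_2$ with columns $u=(1,1)$ and $v=(2,1)$, and with $\beta=(0,1)$. Every character with $\chi(\beta)\neq0$ has $\chi(\beta)=\frac12$. Since $v=2u+\beta$,
$$2\pi_\chi(u)+\pi_\chi(v)=4\|\chi(u)\|+1-2\|2\chi(u)\|\ge1 .$$
So the point $(2,1)$ lies in $S(U,\beta)$, and the weight is at most $2\cdot2+4=8$. Thus the gap is at least $D/8$. For large $D$ the example satisfies none of (a), (b), (c), so Theorem 1 shows that its gap is $(1/8+o(1))D$. ∎

### 5.2 Many Rounds of Split Cuts

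For the lower bound, we wrap a hole that takes many rounds to detect. We use the following result.

**Fact 3** (Dash and Dubey [10, Corollary 1 and Proposition 1]). *For every sufficiently large odd $\nu$, there is a $20$-regular graph on $\nu$ vertices whose Tseitin polytope has no integer point and has split rank at least $0.8\nu$.*

This polytope lies in $[0,1]^{10\nu}$. It is defined by $O(\nu)$ integral inequalities, including the variable bounds. Their coefficients lie in $\{0,\pm1\}$, and their slacks are at most $20$ on the cube.

*Proof of Theorem 3(1).* Take such a polytope $P$ with $\nu=O(t)$ and $SC^t(P)\ne\emptyset$. For $x\in P$, let $y(x)\in\mathbb R^k_+$ list the slack of each inequality together with $20$ minus that slack. Then $k=O(t)$ and $\mathbf 1\cdot y(x)=\sigma$, where $\sigma=10k$.

The coordinates of $x$ are among the entries of $y(x)$. Expressing the other entries through them gives a system $By=r$ of at most $k$ equations with bounded integer coefficients. It is satisfied by every $y(x)$, and it has no nonnegative integer solution.

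We aggregate these equations into one, in the classical manner (see [6]). The set $Y=\{y\in\mathbb Z^k_+:\mathbf 1\cdot y=\sigma\}$ has at most $2^{\sigma+k}$ elements. Choose the entries of $\lambda$ independently and uniformly from $\{0,\dots,|Y|\}$. For each $y\in Y$, the probability that $\lambda^{\top}(By-r)=0$ is at most $1/(|Y|+1)$. So some $\lambda$ avoids all these events. Put
$$a'=B^{\top}\lambda,\qquad a_0'=\lambda^{\top}r,\qquad R=(\sigma+1)\|a'\|_\infty+|a'_0|+1,$$
and let $a=a'+R\mathbf 1$ and $a_0=a_0'+R\sigma$. These are positive integers of magnitude $2^{O(t)}$, and $a\cdot y(x)=a_0$ on $P$.

The equation $a\cdot y=a_0$ has no solution in $\mathbb Z^k_+$. For $y\in Y$, this follows from the choice of $\lambda$. If instead $|\mathbf 1\cdot y-\sigma|=j\ge1$, it follows from
$$|a'\cdot y-a_0'|\le(\sigma+j)\|a'\|_\infty+|a_0'|<Rj .$$

Let $U$ consist of the entries of $a$ together with $a_0+1$ and $a_0+2$. For any $D>\max U$, consider
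$$x=\frac{D-a_0}D+\sum_{u\in U}\frac uD\,y_u .$$
The two added columns make this a feasible relaxation of order $D$. The number $a_0$ is still not a sum of elements of $U$. Hence every integer solution has $\sum u\,y_u\ge D+a_0$.

Now map a point of $P$ to its vector $y(\cdot)$, add together the entries that belong to equal columns, and set the basic variable to $1$. This affine map has integer coefficients and sends $P$ into the linear relaxation. By Fact 1(1), $S^t$ contains a point with $\sum u\,y_u=a_0$. Therefore $\mathrm{gap}_t\ge D/a_0\ge D/2^{O(t)}$. ∎

*Proof of Theorem 3(2).* We may assume that $K$ is an integer. For a hole $T\in\mathcal H_{2K}$, consider
$$P_T=\{y\in\mathbb R^U_+:\ell\cdot y=\ell(\beta)\},\qquad \Lambda_T=\Big\{y\in\mathbb Z^U:\sum y_uu=\beta\Big\}.$$
The affine lattice $\Lambda_T$ spans the hyperplane $\ell\cdot y=\ell(\beta)$ and misses $P_T$. By Fact 1(3), there is $t_0$ such that $t_0$ rounds of splits with respect to $\Lambda_T$ make $P_T$ empty, for every $T$ in this finite list. Put $t=t_0+3$.

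Suppose that $D$ is large, $z_t(c)=\frac12$ and $IP(c)>D/(2K)$. Let $U$ be the set of columns of cost at most $1$. Since $z(c)\le\frac12$, Lemma 1 shows that an optimal point of $S^1$ is supported on $U$. The group generated by $U$ contains $b$, and its order exceeds $IP(c)$. By Lemma 7, $U$ forms a wrapping of some $T\in\mathcal H_{2K}$, with $\ell(u)\le\kappa c_u$ for $u\in U$.

Let $F$ be the face of the linear relaxation on which all variables outside $U$ vanish. By Fact 1(2), we may compute closures within $F$. The function
$$\xi=\frac{\ell\cdot y-\ell(\beta)}N$$
is integer-valued on the integer points of the affine hull of $F$, and it exceeds $-1$ on $F$. So $\xi\ge0$ holds on $S^1\cap F$.

The face $\xi=0$ of $S^1\cap F$ is contained in $P_T$, and the integer points of the hyperplane $\xi=0$ form $\Lambda_T$. This face is therefore empty after $t_0$ further rounds. The split $\xi\le0$ or $\xi\ge1$ then gives $\xi\ge1$ on $S^{t_0+2}\cap F$. On that set, $c\cdot y\ge N/\kappa\ge1$.

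In the last round, split on whether $\sum_{g\notin U}y_g$ is at most $0$ or at least $1$. Both sides satisfy $c\cdot y\ge1$. Hence $z_t(c)\ge1$, a contradiction. ∎
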